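\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dh}{\widehat{\Delta}_{n}}
\allowdisplaybreaks

\begin{document}
\title{On the asymptotic distribution of Pearson's Chi-square statistic for two-way contingency tables of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power calculations for Pearson's test of independence require the distribution of the Chi-square statistic under the alternative. Zhang (2024) obtained a normal limit for a fixed alternative on a table of fixed size, and left the case of diverging dimensions open. We prove a Berry--Esseen bound, with an absolute constant, for every joint distribution on a table of any size $I\times J$. It covers null, local, fixed and strong alternatives, in dense and sparse tables. Its order cannot be improved, apart from a factor that is at most a power of $\log(IJ)$ and is bounded when the expected marginal counts exceed a fixed positive power of $IJ$. Some logarithmic factor is necessary. We also give explicit formulas for the mean and variance, with error bounds, and hence for the power. For bounded alternatives with expected counts bounded below, the statistic is asymptotically normal if and only if $IJ+n\Delta\to\infty$, where $n$ is the sample size and $\Delta$ is the mean square contingency. If the expected marginal counts also diverge, the fixed-dimension limit remains correct if and only if $IJ=o(\sqrt{n\Delta})$.
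\end{abstract}

\section{Introduction}
Association between two categorical variables is most often tested with Pearson's Chi-square statistic. We first recall the setting and the known results. Let $X\in\{1,\dots,I\}$ and $Y\in\{1,\dots,J\}$ have joint probabilities $\pi=(\pi_{ij})$ and positive marginal probabilities $p_i=\pi_{i+}$ and $q_j=\pi_{+j}$. From $n$ independent observations, with relative frequencies $\widehat\pi_{ij}$, one tests
\[
H_0:\ \pi_{ij}=p_iq_j\text{ for all }(i,j)\qquad\text{against}\qquad H_a:\ \pi_{ij}\ne p_iq_j\text{ for some }(i,j).
\]
The mean square contingency and its estimate are
\[
\Delta=\sum_{i,j}\frac{(\pi_{ij}-p_iq_j)^2}{p_iq_j},\qquad
\Dh=\sum_{i,j}\frac{(\widehat\pi_{ij}-\widehat\pi_{i+}\widehat\pi_{+j})^2}{\widehat\pi_{i+}\widehat\pi_{+j}},
\]
where empty rows and columns are omitted. Pearson's statistic is $\chi_n^2=n\Dh$.

For fixed $I$ and $J$, the limit of $\chi_n^2$ is Chi-square under $H_0$ and non-central Chi-square under Pitman's local alternatives (Mitra, 1958; Meng \& Chapman, 1966). The main theorem of Zhang (2024) states that $\sqrt n(\Dh-\Delta)$ is asymptotically normal under a fixed alternative; for the delta-method variance, see also Bishop et al.\ (1975, Chapter 11). Similar fixed-dimension limits have since been given for categorical distance correlations (Zhang, 2026) and power divergences (Urasaki, 2026). These results rest on the delta method, and Zhang (2024, Section 4) poses the case of diverging $I$ and $J$ as an open problem.

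Growing numbers of cells are better understood for goodness of fit, where the denominators of the statistic are known constants. Normal limits were proved by Holst (1972), Morris (1975) and Rempa{\l}a \& Weso{\l}owski (2016), and Wasserstein bounds by D\"obler (2020). Pietrzak et al.\ (2015) treated divergences between the two margins of a growing table. For the independence model, Haldane (1940) found the null mean and variance of $\chi_n^2$, and Koehler (1986) studied null normal approximations for the likelihood ratio statistic in sparse tables. We are not aware of a normal approximation for $\chi_n^2$ that allows both an arbitrary alternative and arbitrary dimensions. One obstacle is that the $I+J$ estimated margins in the denominators are correlated with each other. Another is that under dependence they can cancel almost all of the fluctuation of the numerators.

In this paper we prove such an approximation (Theorem \ref{thm1}). It assumes only that the statistic is not constant. The proof combines Stein's method, in the form of Chatterjee (2008) and Shao \& Zhang (2019, 2025), with two facts about Pearson's statistic. Its Hoeffding decomposition is concentrated on low orders, and its matrix of second differences has small norm on functions of low order. The idea of controlling normal approximation by an operator norm of second derivatives comes from Chatterjee (2009).

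We then make the approximation explicit. We obtain the mean and variance (Theorem \ref{thm2}), a necessary and sufficient condition for normality (Theorem \ref{thm3}), and the power function together with the exact range of the fixed-dimension limit (Theorem \ref{thm4}).

Section 2 states these results. Section 3 gives examples, including those that show sharpness, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{The asymptotic distribution of $\Dh$}
\subsection{Under an arbitrary joint distribution}
Throughout, $n\ge8$ and $I,J\ge2$. The letters $C$ and $c$ denote positive constants, which are absolute unless they carry a subscript. Write
\[
m_{ij}=n\pi_{ij},\quad r_i=np_i,\quad s_j=nq_j,\quad
f_{ij}=\frac{\pi_{ij}}{p_iq_j},\quad g_{ij}=\frac1{np_iq_j},\quad w_{ij}=f_{ij}+g_{ij},
\]
and let $\mu$ be the smallest of the $r_i$ and $s_j$. Define
\[
L=n\max_{i,j}\frac{1+m_{ij}}{(1+r_i)(1+s_j)},\qquad
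\kappa=1+\frac{\log(IJ)}{\log\{2+\mu/\log(IJ)\}}.
\]
We always have $L\le\max w_{ij}$, and $1\le \max w_{ij}\le4L$ when $\mu\ge1$. Also $\kappa\le3\log(IJ)$, and $\kappa\le C_\epsilon$ when $\mu\ge(IJ)^\epsilon$. Finally, with $\Phi$ the standard normal distribution function, let
\[
\sigma_n^2=\Var(\chi_n^2),\qquad
d_n=\sup_x\left|P\left(\frac{\chi_n^2-E\chi_n^2}{\sigma_n}\le x\right)-\Phi(x)\right|.
\]
Our main theorem is proved in Appendices A.1 and A.2.

\begin{Thm}\label{thm1}
There is an absolute constant $C$ such that, for all $n$, $I$, $J$ and $\pi$ with $\sigma_n>0$,
\[
d_n\le C\kappa^6\,\frac{L}{\sigma_n}.
\]
\end{Thm}

Apart from $\kappa^6$, this is the Berry--Esseen bound for a sum of independent variables bounded by $L$. Cells may have probability zero, and $I$ or $J$ may exceed $n$. Section 3 shows that the order $L/\sigma_n$ is attained, and that the exponent of $\kappa$ cannot be taken below $1$.

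Next we identify the mean and variance. The fixed-dimension asymptotic variance of $\sqrt n\,\Dh$ is
\[
\tau^2=\sum_{i,j}\pi_{ij}\phi_{ij}^2,\qquad
\phi_{ij}=2f_{ij}-\sum_lq_lf_{il}^2-\sum_kp_kf_{kj}^2 .
\]
In large tables both the centering and the variance need corrections. Let $\rho_i=1-(1-p_i)^n$, $\gamma_j=1-(1-q_j)^n$ and
\[
B_n=\sum_{i,j}\left\{f_{ij}\rho_i\gamma_j-f_{ij}^2(\rho_iq_j+p_i\gamma_j)\right\}.
\]
Regard $\Psi(\pi)=\sum_{i,j}(\pi_{ij}^2+\pi_{ij}/n)/(\pi_{i+}\pi_{+j})$ as a function of $IJ$ free variables. Put $a_i=\sum_j\pi_{ij}w_{ij}/p_i$, $b_j=\sum_i\pi_{ij}w_{ij}/q_j$ and $u_{ij}=f_{ij}+w_{ij}$. The gradient and Hessian of $\Psi$ are
\begin{align*}
\Psi'_{ij}&=u_{ij}-a_i-b_j,\\
\Psi''_{ij,kl}&=\frac{2\cdot\one\{i=k,\,j=l\}}{p_iq_j}+\frac{\one\{i=k\}}{p_i}(2a_i-u_{ij}-u_{kl})\\
&\quad+\frac{\one\{j=l\}}{q_j}(2b_j-u_{ij}-u_{kl})+f_{il}w_{il}+f_{kj}w_{kj}.
\end{align*}
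Viewing $\pi$ as a vector, let $\Sigma=\mathrm{diag}(\pi)-\pi\pi^\intercal$ and
\[
V_n=n(\Psi')^\intercal\Sigma\Psi'+\tfrac12\mathrm{tr}\{(\Psi''\Sigma)^2\}.
\]

\begin{Thm}\label{thm2}
Let $\Gamma=(\sum_{i,j}f_{ij}^2)^{1/2}+L\sqrt{I+J}$. For all $n$, $I$, $J$ and $\pi$ with $\mu\ge1$,
\[
|E\chi_n^2-n\Delta-B_n|\le CL(1+\Delta),\qquad
|\sigma_n-\sqrt{V_n}|\le\frac{C\Gamma}{\sqrt\mu},
\]
and
\begin{equation}\label{Vtau}
|\sqrt{V_n}-\sqrt n\,\tau|\le3\Big(\sum_{i,j}f_{ij}g_{ij}\Big)^{1/2}+C\Gamma .
\end{equation}
\end{Thm}

The proof is in Appendix A.3. For a fixed $\pi$ with $\tau>0$, the quantities $L$, $\kappa$, $\Gamma$ and $B_n$ are bounded. Theorems \ref{thm1} and \ref{thm2} then give $\sqrt n(\Dh-\Delta)\xrightarrow{d}N(0,\tau^2)$, at the usual delta-method rate $n^{-1/2}$ (Pinelis \& Molzon, 2016). This recovers Theorem 1 of Zhang (2024), with two small corrections. The sums of squares in the gradient displayed there should have coefficient $1$ rather than $2$, as they do in the termwise derivatives in its proof. Also, $\tau$ can vanish under an alternative, for example when $\pi$ is diagonal.

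\subsection{Under the null hypothesis and bounded alternatives}
In this subsection we assume that, for a constant $K\ge1$,
\begin{equation}\tag{A}
K^{-1}\le f_{ij}\le K\quad\text{for all }(i,j).
\end{equation}
This includes $H_0$, and it allows $\Delta$ to vanish at any rate or to stay away from zero. We use two conditions on the margins:
\begin{align}
np_iq_j&\ge1/K\quad\text{for all }(i,j),\tag{B}\\
p_i\ge1/(KI),\quad q_j&\ge1/(KJ)\quad\text{for all }(i,j).\tag{C}
\end{align}
Condition (B) is a weak form of the rule that expected counts should be at least $5$. Condition (C) permits sparse tables. In limit statements, $K$ is fixed, while $I$, $J$ and $\pi$ may depend on $n$.

\begin{Thm}\label{thm3}
Assume {\rm(A)}.
\begin{enumerate}
\item[(a)] If $\mu\ge1$, then $\sigma_n^2\ge c_K(IJ+n\Delta)$ and
\[
d_n\le C_K\kappa^6\,\frac{1+\max g_{ij}}{\sqrt{IJ+n\Delta}}.
\]
\item[(b)] If $\mu\ge1$ and {\rm(B)} holds, then $d_n\to0$ if and only if $IJ+n\Delta\to\infty$.
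\item[(c)] If {\rm(C)} holds, then for any value of $\mu$,
\[
d_n\le C_K\kappa^6\left(\frac1{\sqrt{IJ}}+\frac{\sqrt{IJ}}n\right).
\]
\end{enumerate}
\end{Thm}

Part (c) gives a normal limit for tables of any shape, provided that $IJ\to\infty$ and $IJ=o(n^2/\log^{12}n)$. Normality can fail when $IJ$ is of order $n^2$ (Section 3).

\begin{Thm}\label{thm4}
Assume {\rm(A)} and $\mu\to\infty$.
\begin{enumerate}
\item[(a)] Let $IJ+n\Delta\to\infty$. Suppose that {\rm(B)} holds, or that {\rm(C)} holds and $IJ(I+J)^2=o(n^3)$. Then
\[
\sup_x\left|P(\chi_n^2>x)-\Phi\left(\frac{n\Delta+B_n-x}{\sqrt{V_n}}\right)\right|\to0.
\]
\item[(b)] Suppose that {\rm(B)} holds and $\Delta>0$. Then
\[
\frac{\sqrt n(\Dh-\Delta)}{\tau}\xrightarrow{d}N(0,1)\quad\text{if and only if}\quad IJ=o(\sqrt{n\Delta}).
\]
Moreover, $\sqrt n(\Dh-\Delta-B_n/n)/\tau\xrightarrow{d}N(0,1)$ whenever $IJ=o(n\Delta)$.
\end{enumerate}
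\end{Thm}

Theorems \ref{thm3} and \ref{thm4} are proved in Appendices A.4 and A.5. Taking $x$ to be the critical value in Theorem \ref{thm4}(a) gives the power of the test.

To compare the ranges, consider square tables satisfying (A) and (C), with $\Delta$ bounded away from zero. The fixed-dimension limit holds for $I=o(n^{1/4})$ and fails at $I\asymp n^{1/4}$. Subtracting the bias extends it to $I=o(n^{1/2})$, and using $V_n$ extends it to $I=o(n^{3/4})$. With the exact moments, normality holds for $I=o(n/\log^6n)$.

\section{Examples}
We examine five settings analytically. The first three concern sharpness, and the last two illustrate the scope of the results.

\medskip\noindent\textbf{Setting 1: the order $L/\sigma_n$ is attained.}
Fix $\pi$ in $H_0$, put $\nu=(I-1)(J-1)$, and let $n\to\infty$. Then $L\to1$ and $\kappa\to1$, and Theorem \ref{thm2} gives $\sigma_n^2\to2\nu$. Also, $d_n$ tends to the Kolmogorov distance between the standardized $\chi^2_\nu$ law and $N(0,1)$. By the Edgeworth expansion, this distance is of exact order $\nu^{-1/2}$.

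\medskip\noindent\textbf{Setting 2: a factor $\kappa$ is necessary.}
Let $I=J\to\infty$, $\pi_{ii}=1/I$ and $n=\lceil I\log I\rceil$. Then $I-1-\Dh$ is the number of empty rows. Its factorial moments tend to $1$, so it converges to a Poisson law with mean $1$, and its variance tends to $1$. Hence $d_n$ stays away from zero. However, $L/\sigma_n\sim1/\log I$ and $\kappa\asymp\log I$.

\medskip\noindent\textbf{Setting 3: failure at $IJ\asymp n^2$.}
Let $\pi$ be uniform, with $I=n^2$ and $J=2$. With probability at least $0.49$, all observations lie in different rows and both columns are occupied. On this event $\Dh=1$, so $d_n\ge0.24$.

\medskip\noindent\textbf{Setting 4: strong dependence.}
Let $I=J\le n^{1-\epsilon}$ and $\pi_{ij}=\one\{i=j\}/(2I)+1/(2I^2)$. Here $\Delta=(I-1)/4$, and (A) fails if $I\to\infty$. We have $\tau^2=(I^2-1)/4$, $L\le2I$, $\Gamma\le CI^{3/2}$ and $\sum f_{ij}g_{ij}\le I^3$. Theorem \ref{thm2} gives $\sigma_n\sim\sqrt n\,\tau$, and Theorem \ref{thm1} gives $d_n=O(n^{-1/2})$. The classical rate thus persists with as many as $n^{2-2\epsilon}$ cells.

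\medskip\noindent\textbf{Setting 5: vanishing power with expected counts of at least 5.}
Let $I=J\to\infty$ be even and $n=20I^2$. Let $p_i=q_i$ equal $3/(2I)$ for half of the indices and $1/(2I)$ for the others. Put $t_i=1/(Ip_i)-1$ and $f_{ij}=1-t_it_j/40$. Then $np_iq_j\ge5$ and $\Delta=1/14400$, while
\[
n\Delta=\frac{I^2}{720},\qquad B_n=I^2-\frac{I^2}{360}+O(I),\qquad V_n=O(I^2).
\]
The Chi-square critical value at any fixed level is $I^2+O(I)$. By Theorem \ref{thm4}(a), the power tends to $0$, although the non-central Chi-square formula predicts that it tends to $1$. Haberman (1988) described a related bias for goodness-of-fit tests.

\section{Discussion and conclusions}
We have shown that one inequality controls the normal approximation of Pearson's statistic over all joint distributions and all dimensions. Together with the moment formulas, it answers the question of Zhang (2024) on diverging dimensions for this statistic.

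The results have some limitations. First, the best exponent of $\kappa$ in Theorem \ref{thm1} lies between $1$ and $6$, and we have not determined it. Nor have we computed the constants. Second, $L$ is a maximum over cells, so one very rare row together with one very rare column can make the bound uninformative. Third, the explicit variance $V_n$ is justified in a smaller range than normality itself. Outside that range, the two moments in Theorem \ref{thm1} must be computed by other means.

Multi-way tables and the distance covariance statistics of Zhang (2024) are not treated here. The proof of Theorem \ref{thm1} relies mainly on the product form of the summands, which makes multi-way tables a natural next case.

\section*{Appendix}
\section*{A.1. Notation and two lemmas}
Let $Z_a=(X_a,Y_a)$, $1\le a\le n$, be the observations. For any table $\xi$ with entries $N_{ij}$, row totals $R_i$ and column totals $S_j$, put
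\[
T(\xi)=\sum_{i,j}N_{ij}^2\,\alpha(R_i)\,\alpha(S_j),\qquad \alpha(x)=\frac1{\max(x,1)}.
\]
At the observed table, $T=\Dh+1$. Write $\sigma=\sigma_n/n$ and $\ell=L/n$, and let $\|\cdot\|_b$ be the $L^b$ norm.

Let $D_zT(\xi)$ be the change in $T$ when one observation is added to cell $z$. Let $\nabla$ be the forward difference on the integers. For $h\le3$ and $x\ge0$ we have $|\nabla^h\alpha(x)|\le C(1+x)^{-1-h}$, and for $x\ge1$ we have $\nabla^h\alpha(x)=(-1)^hh!/\{x(x+1)\cdots(x+h)\}$. With $F^z=F+D_zF$, the product rule reads
\[
D_z(F_0F_1F_2)=(D_zF_0)F_1^zF_2^z+F_0(D_zF_1)F_2^z+F_0F_1D_zF_2 .
\]
Iterating it gives, for $h\le3$,
\begin{equation}\label{leib}
D_{z_1}\cdots D_{z_h}T(\xi)=\sum_{i,j}\sum_{\mathcal A}\one_{ij}(\mathcal A)\,\beta_{h_0}(N_{ij})\,\nabla^{h_1}\alpha(R_i+x)\,\nabla^{h_2}\alpha(S_j+y).
\end{equation}
Here $\mathcal A$ assigns each of $z_1,\dots,z_h$ to one of three groups, of sizes $h_0,h_1,h_2$. The indicator $\one_{ij}(\mathcal A)$ requires the three groups to lie in cell $(i,j)$, row $i$ and column $j$, respectively. Further,
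\[
\beta_0(N)=N^2,\qquad\beta_1(N)=2N+1,\qquad\beta_2(N)=2,\qquad\beta_3(N)=0.
\]
The shifts $x,y\in\{0,\dots,h\}$ vary from term to term but do not depend on $\xi$.

A function of independent variables has \emph{degree at most $k$} if it is a sum of functions that each depend on at most $k$ of them. Fixing some of the variables preserves this property. Let $T=ET+\sum_{k=1}^nT_k$ be the Hoeffding decomposition. Thus $T_k$ has degree at most $k$, it is orthogonal to all functions of lower degree, and $\sigma^2=\sum_k\|T_k\|_2^2$.

The first lemma says that weighting by the square of a low-degree function has a limited effect on counts.

\begin{Lem}\label{tilt}
Let $G$ be a function of degree at most $k$, $k\ge1$, of finitely many independent variables with law $\pi$. Let $N$ count those variables in a fixed subfamily that fall in a fixed set of cells, and let $\nu=EN$. For every $b\ge1$,
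\[
E\left[\Big(\frac{N+k}{\nu+k}\Big)^bG^2\right]\le C_b\,EG^2,\qquad
E\left[\Big(\frac{\nu+k}{N+1}\Big)^bG^2\right]\le C_b\,k^b\,EG^2 .
\]
\end{Lem}

\begin{proof}
Let $A$ be the set of cells and $p=\pi(A)$. Write a function of one variable as $F=\bar F+\tilde F$, with $\bar F=EF$. From $\frac12\bar F^2-\tilde F^2\le F^2\le2\bar F^2+2\tilde F^2$ we get
\[
E[2^{\one_A}F^2]\le(1+2p)(\bar F^2+3E\tilde F^2),\qquad
E[2^{-\one_A}F^2]\le(1-p/4)(\bar F^2+2E\tilde F^2).
\]
These are inequalities between positive semidefinite forms, so they pass to tensor products over the subfamily. The resulting forms on the right are diagonal in the Hoeffding decomposition. Normalize $EG^2=1$, and let $P_G$ be the probability with density $G^2$. Then
\[
E_G\,2^N\le3^ke^{2\nu},\qquad E_G\,2^{-N}\le2^ke^{-\nu/4}.
\]
By Jensen's inequality, $E_G\,2^{N/(\nu+k)}\le e^2$, which gives the first claim. The second claim is trivial if $\nu\le16k$. Otherwise,
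\[
P_G(N\le\nu/8)\le2^{\nu/8+k}e^{-\nu/4}\le e^{-\nu/16},
\]
and the expectation in question is at most $16^b+(2\nu)^be^{-\nu/16}\le C_b$.
\end{proof}

Taking $G=1$ and $k=1$ gives the familiar binomial bounds
\begin{equation}\label{binom}
\|1+N\|_b\le C_b(1+\nu),\qquad \|(1+N)^{-1}\|_b\le C_b(1+\nu)^{-1}.
\end{equation}

The second lemma says that $T$ is essentially of degree $O(\kappa)$.

\begin{Lem}\label{degree}
$\sum_{k\ge1}k^{11/2}\|T_k\|_2\le C\kappa^6(\sigma+\ell)$.
\end{Lem}

\begin{proof}
Let $R$ be binomial with mean $r>0$. We claim that, for every integer $d$ above an absolute constant $d_0$, there is a polynomial $Q$ of degree at most $d$ with $Q(0)=1$ and
\begin{equation}\label{poly}
(1+r)\,\|Q(R)\one\{R\ge1\}\|_8\le C(2+r/d)^{-cd}.
\end{equation}

If $r\le d/1400$, take $Q(x)=\prod_{t=1}^d(1-x/t)$. It vanishes at $1,\dots,d$, and $|Q(x)|=\binom{x-1}{d}\le2^x$ for integers $x>d$. Hence
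\[
E[Q(R)^8\one\{R\ge1\}]\le e^{-d}E(256e)^R\le e^{-d+256er}\le e^{-d/2},
\]
which gives (\ref{poly}).

If $r>d/1400$, take $Q(x)=(1-x/r)^b$. Bernstein's inequality gives $\|R-r\|_{8b}^2\le C_0br$ for $1\le b\le r$, with an absolute $C_0\ge1$. Choose $b=\lfloor d/(2801C_0)\rfloor$. Since $2+r/d\le2801r/d$, we obtain
\[
\|Q(R)\|_8\le(C_0b/r)^{b/2}\le(2+r/d)^{-b/2}.
\]
As $1+r\le d(2+r/d)$, this gives (\ref{poly}) when $d_0$ is large enough.

Choose such polynomials $Q_i$ for the rows and $\tilde Q_j$ for the columns, and put
\[
\tilde T=\sum_{i,j}N_{ij}^2\,\frac{1-Q_i(R_i)}{R_i}\,\frac{1-\tilde Q_j(S_j)}{S_j}.
\]
Both quotients are polynomials, so $\tilde T$ has degree at most $2d$. Moreover,
\[
T-\tilde T=\sum_{i,j}N_{ij}^2\alpha(R_i)\alpha(S_j)\{Q_i(R_i)+\tilde Q_j(S_j)-Q_i(R_i)\tilde Q_j(S_j)\}.
\]
Each term vanishes unless $R_i,S_j\ge1$. By (\ref{binom}) and H\"older's inequality,
\[
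\|N_{ij}^2\alpha(R_i)\alpha(S_j)\|_4\le C\ell(1+m_{ij})\le C\ell\min(1+r_i,1+s_j).
\]
Together with (\ref{poly}), this yields $\|T-\tilde T\|_2\le C\ell IJ(2+\mu/d)^{-cd}$.

Put $\lambda=\log(IJ)$ and $\omega(k)=k\log(2+\mu/k)$, and take $d=\lfloor(k-1)/2\rfloor$. Since $T_k$ is orthogonal to $\tilde T$, there is an absolute $c_1>0$ such that
\[
\|T_k\|_2\le C\ell\,e^{\lambda-2c_1\omega(k)}\qquad\text{for }k\ge2d_0+3.
\]
The function $\omega$ is increasing, and $\kappa\le3\lambda$. Hence, for $A\ge1$ and $k\ge A\kappa$,
\[
\omega(k)\ge A\kappa\log\Big(2+\frac{\mu}{3A\lambda}\Big)\ge\frac{A\kappa\log(2+\mu/\lambda)}{1+\log_2(3A)}\ge\frac{A\lambda}{1+\log_2(3A)}.
\]
Fix an absolute $A\ge2d_0+3$ so large that the right side is at least $\lambda/c_1$. Then $\|T_k\|_2\le C\ell\,2^{-c_1k}$ for $k\ge A\kappa$, and these $k$ contribute at most $C\ell$ to the sum. By the Cauchy--Schwarz inequality, the remaining $k$ contribute at most $(\sum_{k<A\kappa}k^{11})^{1/2}\sigma\le C\kappa^6\sigma$.
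\end{proof}

\section*{A.2. Proof of Theorem \ref{thm1}}
Take $4n$ independent variables $\zeta_t$ with law $\pi$, indexed by $t\in\{1,\dots,n\}\times\{1,2,3,4\}$. We call $a$ the position of the index $(a,\cdot)$. Put $Z_a=\zeta_{(a,1)}$ and $Z_a'=\zeta_{(a,2)}$. For a random vector $x$, let $|x|$ be the vector of absolute values, and let $\|x\|_2^2=E\sum_ax_a^2$.

\medskip\noindent\emph{Step 1: Stein's method.}
This step is a version of a known argument. It combines the covariance identity of Chatterjee (2008) with the monotonicity device of Shao \& Zhang (2019, 2025); see also Lachi\`eze-Rey \& Peccati (2017). Define
\begin{align*}
U_a&=T(Z_1,\dots,Z_n)-T(Z_1,\dots,Z_{a-1},Z_a',Z_{a+1},\dots,Z_n),\\
W_a&=T(Z_1',\dots,Z_{a-1}',Z_a,\dots,Z_n)-T(Z_1',\dots,Z_a',Z_{a+1},\dots,Z_n),
\end{align*}
and $T^*=(T-ET)/\sigma$. Exchanging $Z_a$ and $Z_a'$ maps $(T^*,U_a,W_a)$ to $(T^*-U_a/\sigma,-U_a,-W_a)$. Also $\sum_aW_a=T(Z)-T(Z')$. Therefore, for any function $F$,
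\begin{equation}\label{cov}
E[T^*F(T^*)]=\frac1{2\sigma}\sum_aE\big[W_a\{F(T^*)-F(T^*-U_a/\sigma)\}\big].
\end{equation}
In particular, $E\sum_aU_aW_a=2\sigma^2$. The exchange also shows that $E\sum_aU_a|W_a|=0$.

Let $F$ be the bounded solution of $F'(y)-yF(y)=\one\{y\le x\}-\Phi(x)$. Then $|F'|\le1$, and $yF(y)$ is increasing with absolute value at most $1$ (Chen et al., 2011, Lemma 2.3). So $G(y)=yF(y)+\one\{y>x\}$ is increasing, $|G|\le2$, and $|F'(y)-F'(y')|\le|G(y)-G(y')|$. It follows that
\[
|F(y)-F(y-u)-uF'(y)|\le u\{G(y)-G(y-u)\}\qquad\text{for all real }y,u.
\]
We insert this in (\ref{cov}) and use the exchange once more:
\[
|P(T^*\le x)-\Phi(x)|\le E\Big|1-\frac1{2\sigma^2}\sum_aU_aW_a\Big|+\frac1{\sigma^2}E\Big[G(T^*)\sum_aU_a|W_a|\Big].
\]
Thus $\sigma^2d_n\le\frac12\{\Var\sum_aU_aW_a\}^{1/2}+2\{\Var\sum_aU_a|W_a|\}^{1/2}$.

Let a superscript $b$ mean that $(Z_b,Z_b')$ is replaced by $(\zeta_{(b,3)},\zeta_{(b,4)})$. Let $H$ be the random matrix with entries
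\[
H_{ba}=|U_a-U_a^b|+|W_a-W_a^b|.
\]
If $S$ is either of the two sums above, then $|S-S^b|\le\sum_aH_{ba}(|W_a|+|U_a^b|)$. Exchanging the two pairs at position $b$ fixes each $H_{ba}$ and turns $U_a^b$ into $U_a$. The Efron--Stein inequality, $\Var S\le\frac12\sum_bE(S-S^b)^2$, now gives
\begin{equation}\label{stein}
\sigma^2d_n\le C\big(\big\|H|U|\big\|_2+\big\|H|W|\big\|_2\big).
\end{equation}

\medskip\noindent\emph{Step 2: a pointwise bound on $H$.}
For $a\ne b$, each of $U_a-U_a^b$ and $W_a-W_a^b$ is a signed sum of four terms $D_{\zeta_t}D_{\zeta_v}T(\xi)$, where $t$ has position $a$ and $v$ has position $b$. For $a=b$, each is a signed sum of four terms $D_{\zeta_t}T(\xi)$, where $t$ has position $a$. In both cases $\xi$ is the table of the observations used at the other positions.

Let $n_0=\lfloor n/2\rfloor$. Every such $\xi$ contains, with at most two exceptions, one of the half-samples $(Z_1',\dots,Z_{n_0}')$ and $(Z_{n-n_0+1},\dots,Z_n)$. Let $\underline R_i$ and $\underline S_j$ be the smaller of the two half-sample totals in row $i$ and in column $j$. Let $\bar N_{ij}$ be the cell counts of all $4n$ variables. Then, for every such $\xi$,
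\[
N_{ij}\le\bar N_{ij},\qquad 1+R_i\ge(1+\underline R_i)/3,\qquad 1+S_j\ge(1+\underline S_j)/3 .
\]

Fix an integer $k\ge1$. For an index $u$ with $\zeta_u=(i,j)$, define
\[
M_{uv}=\one\{u=v\}+\frac{\one\{\zeta_v=(i,j)\}}{m_{ij}+k}+\frac{\one\{\zeta_v\text{ is in row }i\}}{r_i+k}+\frac{\one\{\zeta_v\text{ is in column }j\}}{s_j+k},
\]
\[
\delta_u=\sum_vM_{uv},\qquad
\theta_u=1+\frac{r_i+k}{1+\underline R_i}+\frac{s_j+k}{1+\underline S_j},\qquad
\Omega_u=\delta_u\theta_u^4 .
\]
The matrix $M$ is symmetric. We claim that
\begin{equation}\label{point}
|D_{\zeta_t}T(\xi)|\le Ck\ell\sum_uM_{tu}\Omega_u,\qquad
|D_{\zeta_t}D_{\zeta_v}T(\xi)|\le Ck\ell\sum_uM_{tu}\Omega_uM_{uv}.
\end{equation}
A term of (\ref{leib}) vanishes unless some $\zeta_u$ equals $(i,j)$. The definition of $\ell$ gives $(r_i+k)^{-1}(s_j+k)^{-1}\le k\ell/(m_{ij}+k)$. So, for any such $u$, the term is at most
\[
Ck\ell\,\theta_u^4\cdot\frac{\bar N_{ij}^{\,2-h_0}}{m_{ij}+k}\cdot\frac{\one_{ij}(\mathcal A)}{(r_i+k)^{h_1}(s_j+k)^{h_2}}
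\]
in absolute value. For the second difference there are three cases.
\begin{itemize}
\item If $h_0=0$, the middle factor is at most $\sum_{u:\,\zeta_u=(i,j)}\delta_u$. The last factor is at most $M_{tu}M_{uv}$ for each such $u$. We then sum over the cells.
\item If $h_0=1$, say with $\zeta_t$ in the first group, only the cell $\zeta_t$ contributes, and we take $u=t$. The middle factor is at most $\delta_t$, and the last is at most $M_{tv}\le M_{tt}M_{tv}$.
\item If $h_0=2$, we again take $u=t$. The product of the last two factors is at most $M_{tv}\le\delta_tM_{tt}M_{tv}$.
\end{itemize}
The first difference is covered by the first two cases with $v$ omitted. This proves (\ref{point}).

\medskip\noindent\emph{Step 3: the norm of $H$ on vectors of low degree.}
Suppose that $x_1,\dots,x_n$ have degree at most $k$ in the $4n$ variables. We show that
\begin{equation}\label{op}
\big\|H|x|\big\|_2\le Ck^5\ell\,\|x\|_2 .
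\end{equation}
Put $x_t=x_a$ when $t$ has position $a$. By (\ref{point}),
\[
\sum_b\Big(\sum_aH_{ba}|x_a|\Big)^2\le Ck^2\ell^2\Big\{\sum_v\Big(\sum_{t,u}|x_t|M_{tu}\Omega_uM_{uv}\Big)^2+\sum_tx_t^2\Big(\sum_uM_{tu}\Omega_u\Big)^2\Big\}.
\]
The matrix $M$ is a sum of four matrices. Each is block diagonal after a permutation, has constant entries within each block, and has $u$th row sum at most $\delta_u$. Hence $\sum_v(My)_v^2\le16\sum_u\delta_u^2y_u^2$ for every vector $y$. The Cauchy--Schwarz inequality also gives $(My)_u^2\le\delta_u\sum_tM_{tu}y_t^2$. So the expression in braces is at most
\[
C\sum_{t,u}M_{tu}(\delta_t+\delta_u)^5\theta_u^8\,x_t^2 .
\]

Condition on $\zeta_t$ and $\zeta_u$. This fixes $M_{tu}$, and $x_t$ has degree at most $k$ in the remaining variables. Each count in $\delta_t$, $\delta_u$ or $\theta_u$ differs by at most $2$ from a count of the remaining variables. For the counts in $\delta_t$ and $\delta_u$, the mean is at most four times the corresponding $m_{ij}$, $r_i$ or $s_j$. For the half-sample counts in $\theta_u$, the mean is at least $r_i/3-2$ or $s_j/3-2$. Lemma \ref{tilt} and the Cauchy--Schwarz inequality therefore give
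\[
E[(\delta_t+\delta_u)^5\theta_u^8\,x_t^2\mid\zeta_t,\zeta_u]\le Ck^8E[x_t^2\mid\zeta_t,\zeta_u].
\]
After multiplying by $M_{tu}$, taking expectations and summing over $u$, we are left with $Ck^8E[\delta_tx_t^2]$. This is at most $Ck^8Ex_t^2$, by Lemma \ref{tilt} applied conditionally on $\zeta_t$. Summing over $t$ proves (\ref{op}).

\medskip\noindent\emph{Step 4: summation over degrees.}
Define $U^{(k)}$ and $W^{(k)}$ like $U$ and $W$, with $T_k$ in place of $T$. Their entries have degree at most $k$. Each Hoeffding term of $T_k$ involves exactly $k$ positions, so orthogonality gives
\[
\|U^{(k)}\|_2^2=\|W^{(k)}\|_2^2=2k\|T_k\|_2^2.
\]
The matrix $H$ has nonnegative entries and does not depend on $k$. Also $|U|\le\sum_k|U^{(k)}|$, and likewise for $W$. By (\ref{stein}), (\ref{op}) and Lemma \ref{degree},
\[
\sigma^2d_n\le C\ell\sum_kk^{11/2}\|T_k\|_2\le C\kappa^6\ell(\sigma+\ell).
\]
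This proves the theorem when $\ell\le\sigma$. When $\ell>\sigma$, it follows from $d_n\le1$. \qed

\section*{A.3. Proof of Theorem \ref{thm2}}
Throughout this section $\mu\ge1$. Put $\varepsilon_{ij}=1/r_i+1/s_j$, and note that
\begin{equation}\label{eps}
\sum_{i,j}m_{ij}\varepsilon_{ij}^2\le2\sum_i\frac1{r_i}+2\sum_j\frac1{s_j}\le\frac{2(I+J)}\mu .
\end{equation}
We often omit the indices $i$ and $j$.

\begin{Lem}\label{mom}
Let $(N,R,S)$ be a cell count and its two marginal totals, in a sample of size $n'\in[n-3,n]$.
\begin{enumerate}
\item[(a)] For integers $1\le b\le4$ and $0\le h,h'\le8$,
\[
E[N^b(1+R)^{-h}(1+S)^{-h'}]\le Cm(1+m)^{b-1}r^{-h}s^{-h'}.
\]
For $b=0$, the left side is at most $Cr^{-h}s^{-h'}$.
\item[(b)] For nonnegative integers $h_0,h_1,h_2,x,y\le2$,
\[
E[\beta_{h_0}(N)\nabla^{h_1}\alpha(R+x)\nabla^{h_2}\alpha(S+y)]=\{1+O(\varepsilon)\}\;\partial_m^{h_0}\partial_r^{h_1}\partial_s^{h_2}\,\frac{m^2+m}{rs}.
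\]
\end{enumerate}
\end{Lem}

\begin{proof}
For the falling factorial $(N)_b$ and any function $F$,
\begin{equation}\label{palm}
E[(N)_bF(R,S)]=(n')_b\,\pi_{ij}^b\,EF(R'+b,S'+b),
\end{equation}
where $R'$ and $S'$ come from a sample of size $n'-b\ge n/8$. Part (a) follows by expanding $N^b$ in falling factorials and using (\ref{binom}) and the Cauchy--Schwarz inequality.

For (b), take $b\le2$ and define $\eta$ by
\[
\nabla^{h_1}\alpha(R'+b+x)=(-1)^{h_1}h_1!\,r^{-1-h_1}(1+\eta).
\]
We claim that $|E\eta|+E\eta^2\le C/r$. Since $|\eta|\le Cr^3$, this is clear for $r\le30$. For larger $r$, the event $R'<r/2$ has probability at most $Ce^{-cr}$. Outside this event, Taylor's formula gives
\[
|\eta|\le C\,\frac{1+|R'-r|}r,\qquad
\eta=-(1+h_1)\frac{R'-r}r+O\Big(\frac1r+\frac{(R'-r)^2}{r^2}\Big).
\]
The claim follows because $|ER'-r|\le5$ and $\Var R'\le r$. With the analogous $\eta'$ for the column, $E[(1+\eta)(1+\eta')]=1+O(\varepsilon)$. Finally, $(n')_b\pi_{ij}^b=m^b\{1+O(1/n)\}$, and we apply (\ref{palm}) to $\beta_0=(N)_2+(N)_1$, $\beta_1=2(N)_1+1$ and $\beta_2=2$.
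\end{proof}

\noindent\emph{The mean.}
By (\ref{palm}),
\[
ET=\sum_{i,j}\sum_{b=1}^2(n)_b\,\pi_{ij}^b\,E\frac1{(R'+b)(S'+b)},
\]
where $R'$ and $S'$ come from $n-b$ observations. Put $F(x)=1/(x+b)$. The laws with cell probabilities $(1-t)p_iq_j+t\pi_{ij}$, $0\le t\le1$, all have the same margins. Therefore, along this path,
\[
\frac d{dt}E_t[F(R')F(S')]=(n-b)(\pi_{ij}-p_iq_j)\,E_t[\nabla F(R'')\nabla F(S'')],
\]
where $R''$ and $S''$ come from $n-b-1$ observations. By (\ref{binom}) and the Cauchy--Schwarz inequality, the derivative is at most $C|f-1|/(nrs)$ in absolute value. So replacing $E[F(R')F(S')]$ by $EF(R')\,EF(S')$ changes $nET$ by at most
\[
C\sum_{i,j}\pi_{ij}w_{ij}|f_{ij}-1|\le CL(1+\Delta).
\]
Here we used $\sum\pi_{ij}f_{ij}=1+\Delta$.

Next, $EF(R')=\int_0^1t^{b-1}(1-p+pt)^{n-b}\,dt$. This equals $\rho/r$ for $b=1$ and $(r-\rho)/\{n(n-1)p^2\}$ for $b=2$. Hence
\[
nET=\sum_{i,j}f_{ij}\rho_i\gamma_j+\frac1{n-1}\sum_{i,j}f_{ij}^2(r_i-\rho_i)(s_j-\gamma_j)+O\{L(1+\Delta)\}.
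\]
We have $0\le\rho_i\le r_i$, $0\le\gamma_j\le s_j$ and $\sum f_{ij}^2r_is_j=n^2(1+\Delta)$. So replacing $n-1$ by $n$ costs at most $2(1+\Delta)$. Also,
\[
\frac1n\sum_{i,j} f_{ij}^2\rho_i\gamma_j\le\sum_{i,j}\pi_{ij}f_{ij}g_{ij}\le4L(1+\Delta).
\]
The remaining terms add up to $n(1+\Delta)+B_n$, and $E\chi_n^2=nET-n$.

\medskip\noindent\emph{The first two Hoeffding components.}
For a function of $h$ cells, let $\|\cdot\|_\pi$ be the norm in $L^2(\pi^{\otimes h})$. Let a superscript $\circ$ denote centering in each argument, which is an orthogonal projection. Let $\xi_{n-h}$ be the table of $Z_{h+1},\dots,Z_n$, and put
\[
\psi_h(z_1,\dots,z_h)=n^hE\,D_{z_1}\cdots D_{z_h}T(\xi_{n-h}).
\]
The variable $D_{Z_1}\cdots D_{Z_h}T(\xi_{n-h})$ differs from $T$ by terms that each omit one of $Z_1,\dots,Z_h$. Consequently,
\[
n^2\|T_1\|_2^2=n\|\psi_1^\circ\|_\pi^2,\qquad n^2\|T_2\|_2^2=\frac{n-1}{2n}\|\psi_2^\circ\|_\pi^2,
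\]
\begin{equation}\label{third}
\sum_{k\ge3}\binom k3\|T_k\|_2^2\le\binom n3E\{D_{Z_1}D_{Z_2}D_{Z_3}T(\xi_{n-3})\}^2 .
\end{equation}
In the same notation, $V_n=n\|(\Psi')^\circ\|_\pi^2+\frac12\|(\Psi'')^\circ\|_\pi^2$.

Since $\Psi=\sum(m^2+m)/(rs)$, the ordinary product rule expands $\Psi'$ and $\Psi''$ over the same cells and assignments as (\ref{leib}). By Lemma \ref{mom}(b), we obtain $\psi_1$ and $\psi_2$ from these expansions by multiplying each term from cell $(i,j)$ by $1+O(\varepsilon_{ij})$. In particular,
\[
|\psi_1-\Psi'|\le CL\{\varepsilon+E(\varepsilon\mid X)+E(\varepsilon\mid Y)\},
\]
and (\ref{eps}) gives $\sqrt n\|\psi_1-\Psi'\|_\pi\le C\Gamma/\sqrt\mu$.

The absolute values of the terms of $\Psi''_{ij,kl}$ add up to at most
\[
\frac{2\cdot\one\{i=k,\,j=l\}}{p_iq_j}+CL\left(\frac{\one\{i=k\}}{p_i}+\frac{\one\{j=l\}}{q_j}+f_{il}+f_{kj}\right).
\]
The five functions here have squared norms $4\sum f_{ij}^2$, $I$, $J$, $1+\Delta$ and $1+\Delta$. Since $1+\Delta\le I$, we get $\|\Psi''\|_\pi\le C\Gamma$ and $\|\psi_2-\Psi''\|_\pi\le C\Gamma/\mu$.

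\medskip\noindent\emph{The higher components.}
We bound $n^5E\{D_{Z_1}D_{Z_2}D_{Z_3}T(\xi_{n-3})\}^2$ one assignment at a time. Unless $h_1=3$ or $h_2=3$, at most one cell has $\one_{ij}(\mathcal A)=1$. This event has probability $m^{h_0}r^{h_1}s^{h_2}/n^3$. By Lemma \ref{mom}(a), the contribution is at most a constant times
\begin{align*}
&\sum f^2r^{-h_1}s^{-h_2}\le\frac1\mu\sum f^2&&\text{if }h_0=2,\\
&\sum w^2m\,r^{-h_1}s^{-h_2}\le CL^2\sum m\varepsilon^2&&\text{if }h_0=1,\\
&\sum w^2m(1+m)r^{-h_1}s^{-h_2}\le CL^2\sum m\varepsilon^2&&\text{if }h_0=0\text{ and }h_1,h_2\ge1.
\end{align*}
The last line uses $1+m\le2\min(r,s)$.

If $h_1=3$, all three observations must lie in one row $i$, which has probability $r_i^3/n^3$. The square of the sum over $j$ is then at most
\[
\frac C{(1+R_i)^8}\Big(\sum_j\frac{N_{ij}^2}{1+S_j}\Big)^2\le C\sum_j\frac{N_{ij}^3}{(1+R_i)^7(1+S_j)^2}.
\]
By Lemma \ref{mom}(a), the contribution is at most $C\sum w^2m/r^2\le CL^2\sum m\varepsilon^2$. The case $h_2=3$ is symmetric. So (\ref{eps}) and (\ref{third}) give $n^2\sum_{k\ge3}\|T_k\|_2^2\le C\Gamma^2/\mu$.

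\medskip\noindent\emph{Conclusion.}
The numbers $\sigma_n$ and $\sqrt{V_n}$ are the Euclidean lengths of the vectors
\[
n\Big(\|T_1\|_2,\ \|T_2\|_2,\ \big\|\textstyle\sum_{k\ge3}T_k\big\|_2\Big)\qquad\text{and}\qquad
\Big(\sqrt n\|(\Psi')^\circ\|_\pi,\ \|(\Psi'')^\circ\|_\pi/\sqrt2,\ 0\Big).
\]
By the bounds above and $\mu\le n$, these vectors differ by at most $C\Gamma/\sqrt\mu$.

Finally, $\phi$ is centered, $\Psi'-\phi=g-E(g\mid X)-E(g\mid Y)$, and $n\|g\|_\pi^2=\sum f_{ij}g_{ij}$. Together with $\|\Psi''\|_\pi\le C\Gamma$, this proves (\ref{Vtau}). \qed

\section*{A.4. Proof of Theorem \ref{thm3}}
Form the pairs $(Z_{2b-1},Z_{2b})$ for $b\le\lfloor n/2\rfloor$. Let $\mathcal G$ be generated by all the $X_a$, the unordered pairs $\{Y_{2b-1},Y_{2b}\}$, and $Y_n$ if $n$ is odd. Given $\mathcal G$, the margins are fixed and the pairs are independent. When the two $Y$ values of a pair differ, (A) shows that its two orders have probability ratio in $[K^{-4},K^4]$.

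Let $A_b=(e_{X_{2b-1}}-e_{X_{2b}})(e_{Y_{2b-1}}-e_{Y_{2b}})^\intercal$, where the $e$'s are coordinate vectors. The observed table $\xi$ is a $\mathcal G$-measurable matrix plus $\frac12\sum_bA_b$. Switching the two $Y$ values in pair $b$ changes the sign of $A_b$. Moreover, $T=\langle\xi,\xi\rangle$ for the $\mathcal G$-measurable inner product
\[
\langle A,A'\rangle=\sum_{i,j} A_{ij}A'_{ij}\alpha(R_i)\alpha(S_j).
\]
Thus, given $\mathcal G$, $T$ is a polynomial of degree at most two in independent signs whose variances are at least $c_K$. Its second-order coefficients are $\pm\frac12\langle A_b,A_{b'}\rangle$. Also, the variance of a function of degree at most two is at least half of its Efron--Stein bound. Let $T^{\rm sw}$ be the value of $T$ after switching the first pair. Since $\sigma^2\ge E\Var(T\mid\mathcal G)$, these two facts give
\begin{equation}\label{switch}
\sigma_n^2\ge c_Kn^4E\langle A_1,A_2\rangle^2,\qquad \sigma_n^2\ge c_Kn^3E(T-T^{\rm sw})^2 .
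\end{equation}

\medskip\noindent\emph{The first lower bound.}
Consider the event that $Z_1=Z_3=(i,j)$, while $Z_2$ and $Z_4$ avoid both row $i$ and column $j$. These events are disjoint, and each has probability at least $K^{-4}p_i^2q_j^2(1-p_i)^2(1-q_j)^2$. On this event $\langle A_1,A_2\rangle\ge1/(R_iS_j)$. By Jensen's inequality, the conditional mean of $(R_iS_j)^{-2}$ is at least $(2+r_i)^{-2}(2+s_j)^{-2}$. Since $\sum_i(1-p_i)^2\ge(I-1)^2/I\ge I/4$, and likewise for the columns,
\begin{equation}\label{low}
\sigma_n\ge c_K\sqrt{IJ}\ \min_i\frac{r_i}{1+r_i}\ \min_j\frac{s_j}{1+s_j}.
\end{equation}

\medskip\noindent\emph{Part (a).}
When $\mu\ge1$, (\ref{low}) gives $\sigma_n^2\ge c_KIJ$. So it suffices to show that $\sigma_n^2\ge c_Kn\Delta$ when $n\Delta/(IJ)$ exceeds a large constant depending on $K$.

Let $\Lambda_{ij}=(2N_{ij}+1)/\{(R_i+1)(S_j+1)\}$, computed from $Z_3,\dots,Z_n$. Then
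\[
T-T^{\rm sw}=\Lambda_{X_1Y_1}+\Lambda_{X_2Y_2}-\Lambda_{X_1Y_2}-\Lambda_{X_2Y_1}.
\]
Let $\bar\Lambda$ be the matrix $E\Lambda$, doubly centered with respect to $p$ and $q$. We average over $Z_3,\dots,Z_n$, and then replace the law of $Z_1$ and $Z_2$ by $p\otimes q$. The four centered terms become orthogonal, so
\[
E(T-T^{\rm sw})^2\ge4K^{-2}\sum_{i,j}p_iq_j\bar\Lambda_{ij}^2 .
\]
By Lemma \ref{mom}(b) and $\varepsilon_{ij}\le2\min(1,g_{ij})$, we have $|nE\Lambda_{ij}-2f_{ij}|\le C_Kg_{ij}$. The matrix $f-1$ is doubly centered, so
\[
n\sum_{i,j}p_iq_j(f_{ij}-1)\bar\Lambda_{ij}\ge2\Delta-C_KIJ/n\ge\Delta .
\]
The Cauchy--Schwarz inequality gives $\sum p_iq_j\bar\Lambda_{ij}^2\ge\Delta/n^2$, and (\ref{switch}) yields $\sigma_n^2\ge c_Kn\Delta$. The bound on $d_n$ follows from Theorem \ref{thm1} and $L\le K+\max g_{ij}$.

\medskip\noindent\emph{Part (b).}
Sufficiency follows from (a) and $\kappa\le3\log(IJ)$. For necessity, note that
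\begin{equation}\label{Bup}
|B_n|\le KIJ,
\end{equation}
because $\sum_jq_jf_{ij}^2\le K$ and $\sum_ip_if_{ij}^2\le K$. Also $\Delta\le K$ and $L\le2K$, so Theorem \ref{thm2} gives $E\chi_n^2\le C_K(IJ+n\Delta)$. Since $\chi_n^2\ge0$, part (a) shows that the standardized statistic is at least $-C_K\sqrt{IJ+n\Delta}$. Hence $d_n\ge\Phi(-C_K\sqrt{IJ+n\Delta})$.

\medskip\noindent\emph{Part (c).}
Put $r=n/I$ and $s=n/J$. By (A), (C) and (\ref{low}),
\[
L\le K+\frac{K^2n}{(1+r)(1+s)},\qquad \sigma_n\ge\frac{c_K\sqrt{IJ}\,rs}{(1+r)(1+s)}.
\]
Therefore
\[
\frac L{\sigma_n}\le C_K\frac{(1+I/n)(1+J/n)+IJ/n}{\sqrt{IJ}}\le C_K\frac{1+IJ/n}{\sqrt{IJ}},
\]
and Theorem \ref{thm1} applies. \qed

\section*{A.5. Proof of Theorem \ref{thm4}}
\noindent\emph{Part (a).}
Since $\Delta\le K$, Theorems \ref{thm1} and \ref{thm2} reduce the claim to
\[
\kappa^6L=o(\sigma_n)\qquad\text{and}\qquad \Gamma^2/\mu=o(\sigma_n^2).
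\]
By Theorem \ref{thm3}(a), $\sigma_n^2\ge c_K(IJ+n\Delta)$. Under (B), we have $L\le2K$ and $\Gamma^2\le C_KIJ$, so both relations hold.

Under (C), we have $L\le C_K(1+IJ/n)$ and $\mu\ge n/\{K(I+J)\}$. The growth condition implies $IJ=o(n^{3/2})$, which gives the first relation. The second follows from
\[
\frac{\Gamma^2}\mu\le C_K\,IJ\left\{\frac1\mu+\frac{IJ(I+J)^2}{n^3}\right\}=o(IJ).
\]

\medskip\noindent\emph{Part (b).}
We first compare $\tau^2$ with $\Delta$. Since $\phi=2(f-1)-E(f-1\mid X)-E(f-1\mid Y)$, we have $\tau^2\le16K\Delta$. Since $\sum p_iq_j(f_{ij}-1)\phi_{ij}=2\Delta$, the Cauchy--Schwarz inequality gives $\tau^2\ge4\Delta/K$.

Under (B), inequality (\ref{Vtau}) gives $|\sqrt{V_n}-\sqrt n\,\tau|\le C_K\sqrt{IJ}$. So $V_n\sim n\tau^2$ whenever $IJ=o(n\Delta)$, and part (a) gives the bias-corrected limit. If $IJ=o(\sqrt{n\Delta})$, then (\ref{Bup}) gives $B_n=o(\sqrt n\,\tau)$, and the correction can be dropped.

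Conversely, suppose that $\sqrt n(\Dh-\Delta)/\tau\xrightarrow{d}N(0,1)$. This variable is at least $-C_K\sqrt{n\Delta}$, so $n\Delta\to\infty$ and part (a) applies. The convergence of types theorem then gives $B_n=o(\sqrt n\,\tau)=o(\sqrt{n\Delta})$.

It remains to bound $B_n$ from below. By symmetry, assume that $I\ge J$. The numbers $f_{ij}q_j$ are nonnegative and sum to $1$ in each row. For large $n$ we have $\rho_i\ge1/2$, and always $\gamma_j\ge1-e^{-\mu}$. Therefore
\[
B_n=\sum_{i,j}f_{ij}\rho_i(\gamma_j-f_{ij}q_j)-\sum_{i,j}f_{ij}^2p_i\gamma_j\ge\frac{I(J-1)}{2K}-KIJe^{-\mu}-K\sqrt{IJ}.
\]
As $\mu\to\infty$, this yields $IJ\le C_K(1+|B_n|)=o(\sqrt{n\Delta})$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bishop, Y. M. M., Fienberg, S. E. \& Holland, P. W. (1975). \emph{Discrete Multivariate Analysis}. MIT Press.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
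\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\item Chen, L. H. Y., Goldstein, L. \& Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item D\"obler, C. (2020). Normal approximation via non-linear exchangeable pairs. arXiv:2008.02272.
\item Haberman, S. J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. \emph{J. Amer. Statist. Assoc.} 83, 555--560.
\item Haldane, J. B. S. (1940). The mean and variance of $\chi^2$, when used as a test of homogeneity, when expectations are small. \emph{Biometrika} 31, 346--355.
\item Holst, L. (1972). Asymptotic normality and efficiency for certain goodness-of-fit tests. \emph{Biometrika} 59, 137--145.
\item Koehler, K. J. (1986). Goodness-of-fit tests for log-linear models in sparse contingency tables. \emph{J. Amer. Statist. Assoc.} 81, 483--493.
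\item Lachi\`eze-Rey, R. \& Peccati, G. (2017). New Berry--Esseen bounds for functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27, 1992--2031.
\item Meng, R. C. \& Chapman, D. G. (1966). The power of chi square tests for contingency tables. \emph{J. Amer. Statist. Assoc.} 61, 965--975.
\item Mitra, S. K. (1958). On the limiting power function of the frequency chi-square test. \emph{Ann. Math. Statist.} 29, 1221--1233.
\item Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Ann. Statist.} 3, 165--188.
\item Pietrzak, M., Rempa{\l}a, G. A., Seweryn, M. \& Weso{\l}owski, J. (2015). Limit theorems for empirical R\'enyi entropy and divergence with applications to molecular diversity analysis. arXiv:1505.03220.
\item Pinelis, I. \& Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} 10, 1001--1063.
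\item Rempa{\l}a, G. A. \& Weso{\l}owski, J. (2016). Double asymptotics for the chi-square statistic. arXiv:1609.03060.
\item Shao, Q.-M. \& Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47, 61--108.
\item Shao, Q.-M. \& Zhang, Z.-S. (2025). Berry--Esseen bounds for functionals of independent random variables. \emph{Stochastic Process. Appl.} 183.
\item Urasaki, W. (2026). A family of divergence-based correlation measures for contingency tables under bivariate normality. arXiv:2603.13848.
\item Zhang, Q. (2024). On the asymptotic distributions of some test statistics for two-way contingency tables. arXiv:2409.14255.
\item Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
\end{list}

\end{document}
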